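# A Short Counting Proof that TESA Is Zero Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that collects data for a scientist must divide its samples between places already marked as interesting and places that may be marked later. Mandel et al. (2021) proposed the algorithm TESA for this task and proved that it is zero regret. Most of their argument goes into showing that TESA samples every location infinitely often. In this paper we give a proof that does without this step. We bound the regret of a single timestep by one inequality, and the pigeonhole principle does the rest. Summing the same inequality gives an explicit cumulative regret bound, which the original paper left open.

## Introduction

Scientists often learn which conditions of an experiment matter only after the data begins to arrive. An ecologist surveying twenty depths on a reef, for example, may notice something odd at one of them and want more dives there, while a second oddity stays hidden for lack of data. Mandel et al. (2021) model this by letting a human periodically mark "keypoints". Their main theorem (Theorem 4 of their paper) says that the expected per-timestep regret of their Threshold Estimating Sampling Algorithm (TESA) tends to zero.

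The original proof is a chain of limiting statements. It first shows by contradiction that every x-value is sampled infinitely often, with separate cases according to whether a neglected x-value is marked. It deduces that the marked set converges to the true one, then that the probability of exploring vanishes, and finally that the regret vanishes.

In this paper we replace that chain by a count that holds for every algorithm: *with $N$ x-values, at most $NM$ samples are ever taken at x-values that have fewer than $M$ samples.* When the marked set is wrong, TESA takes such a sample with probability bounded below. When it is right, TESA can incur regret only by taking such a sample or by drawing a threshold above $M$, which is unlikely for large $M$. Both facts concern a single timestep, so we never need to determine the long-run behavior of the sample counts or of the marked set.

## Related Work

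The closest work is Mandel et al. (2021), to whom the model, the algorithm and the theorem are due. We know of no other proof of the theorem. Our comparison is with the argument outlined in their proceedings paper, as we have not seen their online appendix. We use none of their lemmas, but we keep and reprove two of their observations: the human's eventual correctness controls the Pareto parameters, and exploiting the correct keypoints incurs no regret.

Proving infinite exploration first is a familiar route to convergence in reinforcement learning (Singh et al. 2000). Our argument instead follows the "explore or exploit" pattern of Kearns and Singh (2002) and Brafman and Tennenholtz (2002), in which a learner either acts well or has a good chance of visiting an under-sampled state. Counting the first few pulls of each arm separately is standard for bandits (Auer, Cesa-Bianchi, and Fischer 2002). Agrawal and Goyal (2013) analyze Thompson sampling by bounding the probability of a bad choice by a multiple of the probability of an informative one. Our contribution is to apply these known ideas to TESA.

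## Problem Setup

We use the setting of Mandel et al. (2021). The x-values are $\mathcal X=\{1,\dots,N\}$, and an unknown subset $K\subseteq\mathcal X$ consists of the true keypoints. At each timestep $t\ge1$ the algorithm samples one x-value $j_t$. Let $s_{i,t}$ be the number of samples taken at $i$ before timestep $t$, so that $s_{i,0}=s_{i,1}=0$, and let $\mathbf s_t=(s_{1,t},\dots,s_{N,t})$.

When $t$ is a positive multiple of the feedback interval $\mathcal I$, the human supplies a marked set $\hat K_t\subseteq\mathcal X$ before $j_t$ is chosen. At other timesteps $\hat K_t=\hat K_{t-1}$, and $\hat K_0=\emptyset$. The answers may depend on the past in any way, subject to the following.

**Assumption 1.** *There are numbers $n_i\ge0$ such that, whenever the human answers at a timestep $t$ with $s_{i,t}\ge n_i$, the x-value $i$ is labeled correctly: $i\in\hat K_t\iff i\in K$.*

For fixed $\epsilon>0$ and $\delta\in(0,1]$, a vector of counts has the score

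$$\zeta(\mathbf s)=\frac{|K|}{\sum_{i\in K}C(s_i)}-\sum_{i\notin K}s_i,\qquad C(x)=\sqrt{\frac{\ln(2/\delta)}{2x+\epsilon}}.$$

If $K=\emptyset$, the score is defined to be $0$ and there is nothing to prove. We therefore assume $K\ne\emptyset$.

## Defining Regret

Regret compares the algorithm's choice with a least-sampled true keypoint $i^*_t\in\operatorname{argmin}_{i\in K}s_{i,t}$. Writing $\mathbf e_i$ for the $i$th unit vector, the regret at timestep $t$ is

$$r(t)=\zeta(\mathbf s_t+\mathbf e_{i^*_t})-\zeta(\mathbf s_t+\mathbf e_{j_t}).$$

This is equation (6) of Mandel et al. (2021). An algorithm is **zero regret** if $E[r(t)]\to0$ as $t\to\infty$.

### Properties of the Score Function

The score is symmetric in the counts of the true keypoints. Hence $r(t)=0$ whenever $j_t$ is a least-sampled true keypoint, however ties are broken. To pass from probabilities to expectations, we also need the regret to be bounded.

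**Lemma 1.** *For any algorithm, $|r(t)|\le R:=2|K|+1$.*

*Proof.* It suffices to show that one sample changes $\zeta$ by an amount in $[-1,2|K|]$. A sample outside $K$ changes it by $-1$. Consider a sample at a keypoint with count $x$, and let $z\ge0$ be the sum of the other terms in the denominator of $\zeta$. The change is $|K|$ times

$$\frac{C(x)-C(x+1)}{(z+C(x))(z+C(x+1))}.$$

This is positive and is largest at $z=0$, where it equals

$$\frac1{C(x+1)}-\frac1{C(x)}=\frac{\sqrt{2x+2+\epsilon}-\sqrt{2x+\epsilon}}{\sqrt{\ln(2/\delta)}}\le\sqrt{\frac{2}{\ln 2}}<2.\qquad\square$$

## A Counting Proof of Zero Regret

Algorithm 1 restates TESA in our notation. Ties may be broken arbitrarily.

> **Algorithm 1** TESA (Mandel et al. 2021)
>
> **Input:** exploration probability $\epsilon_p$, prior scale $b_0>0$, prior shape $a>0$.
>
> At each timestep $t=1,2,\dots$:
>
> 1. For each newly marked $i\in\hat K_t\setminus\hat K_{t-1}$, set $b_i\leftarrow(s_{i,t}+s_{i,t-\mathcal I})/2$.
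> 2. Let $x_t=\max\big(\{b_0\}\cup\{b_i:i\in\hat K_t\}\big)$.
> 3. With fresh, independent randomness, draw $u_t\sim\text{Uniform}(0,1)$ and a Pareto threshold $h_t$, which exceeds each $z\ge x_t$ with probability $(x_t/z)^{a+|\hat K_t|}$.
> 4. If $\hat K_t=\emptyset$, or if both $u_t<\epsilon_p$ and $\min_{i\in\mathcal X}s_{i,t}<h_t$, then **explore**: sample a least-sampled element of $\mathcal X$. Otherwise **exploit**: sample a least-sampled element of $\hat K_t$.

We take $\epsilon_p>0$. The original pseudocode also admits $\epsilon_p=0$, but the original proof needs $\epsilon_p>0$, and Remark 1 shows that the theorem is false without it.

**Theorem 1.** *Under Assumption 1, TESA is zero regret for all $\epsilon_p\in(0,1]$, $b_0>0$ and $a>0$. In fact, $E|r(t)|\to0$.*

*Proof.* Let $c_t=s_{j_t,t}$ be the number of earlier samples at the chosen x-value. For any positive integer $M$, each x-value is chosen at most $M$ times while its count is below $M$. Taking expectations,

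$$\sum_{t\ge1}P(c_t<M)\le NM.\tag{1}$$

Fix integers $M\ge B\ge\max(b_0,\ \mathcal I+\max_i n_i)$. If $s_{i,t}\ge B$, then $t>\mathcal I$, and $\hat K_{t-1}$ and $\hat K_t$ were both supplied at timestep $t-\mathcal I$ or later, when $i$ already had at least $n_i$ samples. So both sets label $i$ correctly. In particular, $b_i$ is assigned only while $s_{i,t}<B$, which gives $b_0\le x_t\le B$ for all $t$.

Now fix $t$, and condition on everything that precedes the draws of $u_t$ and $h_t$.

*If $\hat K_t\ne K$,* some x-value is mislabeled and so has fewer than $B$ samples. Then $u_t<\epsilon_p$ and $h_t>B$ together make TESA explore, with $c_t<B$. These two events occur together with probability at least $p:=\epsilon_p(b_0/B)^{a+N}>0$. Averaging over the past gives $p\,P(\hat K_t\ne K)\le P(c_t<B)$.

*If $\hat K_t=K$,* exploiting incurs no regret. So $r(t)\neq0$ requires exploring, and hence $c_t<h_t$. Then either $c_t<M$ or $h_t>M$, and the latter has probability at most $(B/M)^{a+|K|}$.

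Adding the two cases and applying Lemma 1,

$$\frac{E|r(t)|}{R}\le P(r(t)\neq0)\le\frac{P(c_t<B)}{p}+P(c_t<M)+\Big(\frac BM\Big)^{a+|K|}.\tag{2}$$

By (1), the first two terms on the right are summable in $t$, so they tend to zero. Thus $\limsup_t E|r(t)|\le R\,(B/M)^{a+|K|}$, and $M$ can be taken arbitrarily large. $\square$

The same two inequalities give a finite-time guarantee.

**Corollary 1.** *With $R$, $B$ and $p$ as above, for every $T\ge1$,*

$$\sum_{t=1}^TE|r(t)|\le R\left(\frac{NB}{p}+(2NB+1)\,T^{1/(a+|K|+1)}\right).$$

*Proof.* Summing (2) over $t\le T$ and using (1) bounds the left side by $R\big(NB/p+NM+T(B/M)^{a+|K|}\big)$. Put $\tau=T^{1/(a+|K|+1)}$ and $M=\lceil B\tau\rceil$. Then $B\le M\le2B\tau$ and $T(B/M)^{a+|K|}\le\tau$. $\square$

### Scope of the Hypotheses

The proof above does not depend on either of the following remarks.

**Remark 1.** *The condition $\epsilon_p>0$ is necessary.* Let $K=\mathcal X=\{1,2\}$ and $\mathcal I=1$. Suppose the human always marks $1$, and marks $2$ exactly when it has at least one sample. Assumption 1 holds with $n_1=n_2=1$. With $\epsilon_p=0$, TESA samples $1$ forever, so

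$$r(t)=\frac{2}{C(t-1)+C(1)}-\frac{2}{C(t)+C(0)}\longrightarrow\frac2{C(1)}-\frac2{C(0)}>0.$$

This is essentially the obstruction in Corollary 2 of Mandel et al. (2021).

**Remark 2.** *Theorem 1 also holds if the $n_i$ depend on the run and are only almost surely finite.* Fix $n$, and modify the human by correcting, in each answer, the label of every x-value with at least $n$ samples. Theorem 1 applies to the modified human. When driven by the same randomness, the original and modified runs coincide on the event $\max_i n_i\le n$. By Lemma 1, the original run therefore satisfies $\limsup_tE|r(t)|\le R\,P(\max_in_i>n)$, which tends to zero as $n\to\infty$.

## Discussion and Conclusion

We have shown that the zero-regret property of TESA follows from a pigeonhole count and a one-timestep inequality. The original argument needs a lower bound on the chance of exploring at every sample count, so that all counts diverge. Ours needs such a bound only below the single level $B$, where the human may still be wrong.

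The proof also gives expected cumulative regret $O(T^{1/(a+|K|+1)})$. For the value $a=1$ used in the original experiments, this is $O(T^{1/3})$ or better. One limitation is that the constant $1/p$ can be exponential in $N$, so the bound may say little about short experiments. Finding the best dependence on $N$ and on the thresholds $n_i$ is a natural next question.

## References

Agrawal, S.; and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 99–107.

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47: 235–256.

Brafman, R. I.; and Tennenholtz, M. 2002. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research* 3: 213–231.

Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49: 209–232.

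Mandel, T.; Boyd, J.; Carter, S. J.; Tanaka, R. H.; and Nammoto, T. 2021. AI-assisted scientific data collection with iterative human feedback. *Proceedings of the AAAI Conference on Artificial Intelligence* 35(7). doi:10.1609/aaai.v35i7.16744.

Singh, S.; Jaakkola, T.; Littman, M. L.; and Szepesvári, C. 2000. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38: 287–308.
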